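\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\bm{\omega}}
\newcommand{\Nc}{\mathcal{N}_c}
\newcommand{\zL}{\hat{\zeta}^{\mathsf{Loc}}_1}
\newcommand{\zG}{\zeta^{\mathsf{Glob}}}

\begin{document}
\title{Spanning Aggregations Meet the Triangle Inequality:\\ A Short Convergence Proof for Fed-Span}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained convergence proof for Fed-Span, the hierarchical federated learning scheme for satellite constellations of Nadimi \emph{et al.} An aggregation inside a cluster cannot increase a data-weighted $L^2$ norm. One triangle inequality in that norm therefore controls all local steps and local aggregations of a global round. Under the original step-size conditions, we obtain the original bound with three of its five terms halved whenever the effective step size is constant or nondecreasing. The bound holds as printed as long as the effective step size never falls below half of an earlier value. For unrestricted schedules the printed bound is false, as we show by a deterministic counterexample. Our proof covers these schedules too, with a correction factor whose order of growth cannot be improved.
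\end{abstract}

\begin{IEEEkeywords}
Federated learning, Satellite constellations, Hierarchical aggregation, Local SGD, Non-convex optimization.
\end{IEEEkeywords}

\section{Introduction}
\noindent Satellites gather more data than they can conveniently send to the ground. Federated learning (FedL)~\cite{fedavg} lets them train a shared model by exchanging parameters instead. In Fed-Span~\cite{fedspan}, the satellites form clusters called virtual constellations (VCs). They run stochastic gradient descent (SGD), average their models several times within each VC, and then aggregate globally. The main theorem of~\cite{fedspan}, its Theorem~1, bounds the average squared gradient norm for non-convex losses. It allows unequal numbers of SGD steps, varying mini-batch sizes, and changing datasets.

\subsection{Motivation and Dimensions of Simplification}
\subsubsection{Motivation and Related Work}
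The main task in such an analysis is to bound how far the local models move during a round. For single-level FedL there are two established methods. The first derives a one-step recursion from a weighted Young inequality and unrolls it~\cite[Lemma~8]{scaffold}. The second expands the squared displacement, applies Cauchy--Schwarz, sums over the steps, and rearranges the resulting double sum. It is used for FedNova~\cite{fednova} and for parallel successive learning~\cite{psl}, which are the closest predecessors of Fed-Span. A compact recent version is~\cite[Lemma~D.10]{morishita}.

A hierarchy usually adds a layer to the argument. The analysis in~\cite{hsgd} tracks both worker-to-group and group-to-global distances. The proof in~\cite[Appendix~D]{fedspan} carries out the second method twice, for the completed local rounds and for the current one, and then merges the nested sums. This raises a question: \textit{Can the Fed-Span bound be proved with no recursion to solve, no double sum to rearrange, and no separate estimate for the hierarchy?}

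\subsubsection{Dimensions of Simplification}
We answer it with three observations.

\textbf{(Dimension 1) Aggregations Are Non-Expansive:} The stacked displacement of a VC is a sum of past gradient steps, some of them averaged. Averaging cannot increase the data-weighted norm, so the hierarchy drops out in one line.

\textbf{(Dimension 2) One Unknown per VC:} We bound the largest root-mean-square change of the local gradients during the round. The triangle inequality gives a single linear inequality for this number, \eqref{eq:key} below.

\textbf{(Dimension 3) One Potential across Rounds:} Adding the remaining model drift to the loss gap gives a nonnegative potential. It handles changing data and changing step sizes together.

The ingredients are classical. The descent step, the orthogonality of SGD noise, and the idea of bounding the displacement in terms of itself appear in~\cite{scaffold,fednova}. Treating averaging as a non-expansive map on stacked models is standard in decentralized SGD~\cite{koloskova}. Taking a maximum over time and absorbing it is the usual short-time estimate for differential equations, and Dimension~3 is a form of summation by parts. Our contribution is to combine them so that the bookkeeping disappears with no loss in the constants.

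\subsection{Overview and Summary of Contributions}
\begin{itemize}
\item We prove a convergence bound for every schedule admitted in~\cite{fedspan} (Theorem~\ref{th:main}). The proof, in Appendix~\ref{app:main}, uses no result of~\cite{fedspan}.
\item This bound implies the printed one unless the effective step size falls by more than a factor of two. In the case where the sum in the original proof telescopes, it halves the noise and heterogeneity terms.
\item We show that the printed bound is false for general schedules, and that our correction has the right order (Proposition~\ref{prop:counter}). The $\mathcal{O}(1/\sqrt K)$ rate of~\cite{fedspan} remains valid (Corollary~\ref{cor:rate}).
\end{itemize}

\section{System Model and Fed-Span Operations}
\noindent We recall the objective in Sec.~\ref{sec:obj} and the updates in Sec.~\ref{sec:ops}. Global rounds are indexed by $k=0,\dots,K-1$. Datasets, VCs, step counts, mini-batch sizes, and step sizes are deterministic and may all depend on $k$. We omit the superscript $(k)$ when only one round is involved.

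\subsection{ML Formulation and Virtual Constellations}\label{sec:obj}
Satellite $n$ starts round $k$ with a dataset $\mathcal D_n$ of size $D_n\ge1$. With $D=\sum_nD_n$ and $p_n=D_n/D$, the local and global losses are
\[
F_n(\w)=\frac1{D_n}\sum_{d\in\mathcal D_n}f(\w,d),\qquad F^{(k)}(\w)=\sum_np_nF_n(\w).
\]
The loss after the last round is $F^{(K)}$, and its minimum value is $F^{(K)^*}$. The VCs $\Nc$ partition the satellites. We put $b_c=\sum_{n\in\Nc}p_n$ and $F_c=\sum_{n\in\Nc}(p_n/b_c)F_n$.

\subsection{Local Training and Spanning Aggregations}\label{sec:ops}
A global round has $L$ local rounds. In each, every satellite of VC $c$ takes $e_c\le e_{\max}$ SGD steps of size $\eta=\eta_k>0$, for a total of $H_c=Le_c$ steps. Let $x_{n,i}$ be the model of satellite $n$ before step $i\in\{0,\dots,H_c-1\}$, with $x_{n,0}=\w^{(k)}$. For a step in local round $\ell$, the satellite draws a uniformly random subset of $\mathcal D_n$ of size $\varsigma_n^{(\ell)}D_n$, independently of all other draws. Let $g_{n,i}$ be the mean of $\nabla f(x_{n,i},d)$ over this mini-batch.

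A spanning tree delivers each satellite's contribution to its root exactly once, so the shape of the tree does not affect the iterates. Within a fixed VC, write $x_i=(x_{n,i})_{n\in\Nc}$, and stack other quantities likewise. A local aggregation followed by dispatching is the map $P$ that replaces every entry of $u$ by $\sum_{n\in\Nc}(p_n/b_c)u_n$. Thus
\begin{equation}\label{eq:local}
x_{i+1}=W_i(x_i-\eta g_i),\qquad
W_i=\begin{cases}P,& i+1\in\{e_c,2e_c,\dots,(L-1)e_c\},\\ I,&\text{otherwise.}\end{cases}
\end{equation}
The round ends with the normalized global aggregation
\begin{equation}\label{eq:global}
\w^{(k+1)}=\w^{(k)}-\Xi\sum_c\sum_{n\in\Nc}\frac{p_n}{H_c}\big(\w^{(k)}-x_{n,H_c}\big),\qquad \Xi=\sum_cb_cH_c .
\end{equation}
We call $\Phi^{(k)}=\eta_k\Xi/2$ the \emph{effective step size}.

\section{ML Convergence Analysis of Fed-Span}
\noindent The hypotheses below are those of~\cite{fedspan}, imposed for all $k$ and $\w$. The norm $\|\cdot\|$ is Euclidean.

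\begin{definition}[Local Data Variability]\label{def:var}
The constant $\Theta$ satisfies $\|\nabla f(\w,d)-\nabla f(\w,d')\|\le\Theta\|d-d'\|$ for all $n$ and $d,d'\in\mathcal D_n$. The sample variance of $\mathcal D_n$ about its mean $\bar d$ is $\sigma_n^2=\frac1{D_n-1}\sum_{d\in\mathcal D_n}\|d-\bar d\|^2$, with $\sigma_n=0$ if $D_n=1$.\footnote{This is the normalization of~\cite{psl,lohr}, on which~\cite{fedspan} relies. Normalizing by $D_n$ costs at most a factor of two in Lemma~\ref{lem:noise}, and Theorem~\ref{th:main} then holds with $w_k=\kappa_k$.}
\end{definition}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla F_n$ is $\beta$-Lipschitz.
\end{assumption}

\begin{definition}[Model Drift]\label{def:drift}
Local round $\ell$ of global round $k$ has an idle window of $\Omega^{(k,\ell)}$ clock ticks, and the datasets change only at these ticks. In each tick of this window, the weighted loss $p_nF_n(\w)$ of the data held by satellite $n$ increases by at most $\Delta_n^{(k,\ell)}\ge0$. Put $\Omega^{(k)}=\sum_\ell\Omega^{(k,\ell)}$ and $\Delta^{(k)}=\sum_{\ell,n}\Delta_n^{(k,\ell)}$.
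\end{definition}

Summing over ticks and satellites gives the only consequence we need:
\begin{equation}\label{eq:drift}
F^{(k+1)}(\w)\le F^{(k)}(\w)+\delta_k,\qquad \delta_k=\Omega^{(k)}\Delta^{(k)}.
\end{equation}

\begin{remark}[Reading of the Drift Model]
The proof in~\cite{fedspan} tacitly uses the two conventions made explicit above: data change only while idle, and drift bounds are nonnegative. Without either one, the right-hand side of its bound can be negative (Appendix~\ref{app:counter}). We date $F^{(k)}$ to the start of round $k$, which matches the indices in the statement of its theorem. Its appendix dates $F^{(k)}$ to the end of the round. Under that convention our proof gives the same bound with $F^{(K-1)^*}$ in place of $F^{(K)^*}$: take $\delta_k=\Omega^{(k+1)}\Delta^{(k+1)}$ for $k<K-1$, $\delta_{K-1}=0$, and $F^{(K)}=F^{(K-1)}$.
\end{remark}

\begin{assumption}[Dissimilarity inside and across VCs]\label{as:diss}
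There are constants $\zL,\zG_1\ge1$ and $\zG_2\ge0$ such that
\[
\sum_{n\in\Nc}\frac{p_n}{b_c}\|\nabla F_n\|^2\le\zL\|\nabla F_c\|^2\quad\forall c,\qquad
\sum_cb_c\|\nabla F_c\|^2\le\zG_1\|\nabla F^{(k)}\|^2+\zG_2 .
\]
\end{assumption}

In~\cite{fedspan} these inequalities are required for all convex weights, and $\zL$ is likewise defined with no additive constant. Chaining them gives
\begin{equation}\label{eq:diss}
\sum_np_n\|\nabla F_n\|^2\le A\|\nabla F^{(k)}\|^2+Z,\qquad A=\zL\zG_1,\quad Z=\zL\zG_2 .
\end{equation}

To state the bound, abbreviate
\[
q=\eta^2\beta^2\big(L(L-1)e_{\max}^2+e_{\max}(e_{\max}-1)\big),\qquad
v_n=\frac{\Theta^2\sigma_n^2}{LD_n}\sum_{\ell=1}^L\frac{1-\varsigma_n^{(\ell)}}{\varsigma_n^{(\ell)}},\qquad
S_c=(H_c-1)\sum_{n\in\Nc}p_nv_n,
\]
and
\begin{equation}\label{eq:R}
R_k=\underbrace{8\beta\Phi_{\max}\sum_c\sum_{n\in\Nc}\frac{p_n^2v_n}{H_c}}_{(c)}
+\underbrace{16qZ}_{(d)}
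+\underbrace{16\eta^2\beta^2\sum_cS_c}_{(e)} .
\end{equation}
Substituting $p_n=D_n/D$ and $H_c-1=(L-1)e_c+(e_c-1)$ shows that these are exactly the terms $(c)$, $(d)$, $(e)$ of~\cite[Theorem~1]{fedspan}. That theorem asserts the following inequality with all weights $w_k$ equal to $1$:
\begin{equation}\label{eq:bound}
\frac1K\sum_{k=0}^{K-1}\E\big\|\nabla F^{(k)}(\w^{(k)})\big\|^2\le
\frac{F^{(0)}(\w^{(0)})-F^{(K)^*}}{K\Phi_{\min}(1-\Lambda_{\max})}
+\frac1{K(1-\Lambda_{\max})}\sum_{k=0}^{K-1}\left[\frac{\Omega^{(k)}\Delta^{(k)}}{\Phi_{\min}}+w_kR_k\right].
\end{equation}

\begin{theorem}[General Convergence Behavior]\label{th:main}
Let $0<\Lambda^{(k)}\le\Lambda_{\max}<1$ and $0<\Phi_{\min}\le\Phi^{(k)}\le\Phi_{\max}$. Suppose that every round satisfies the step-size conditions of~\cite{fedspan}, which in our notation read
\begin{equation}\label{eq:step}
8q\big(A+\Lambda^{(k)}\big)\le\Lambda^{(k)},\qquad 4\beta\Phi^{(k)}\le1 .
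\end{equation}
Then \eqref{eq:bound} holds with $w_k=\kappa_k/2$, where
\[
\kappa_k=\frac{\Phi^{(k)}(1-\Lambda_{\max})}{m_k},\qquad m_k=\min_{k\le k'<K}\Phi^{(k')}\big(1-\Lambda^{(k')}\big).
\]
In particular:
\begin{enumerate}
\item[(i)] If $\Phi^{(k)}$ or $\Phi^{(k)}(1-\Lambda^{(k)})$ is nondecreasing in $k$, then \eqref{eq:bound} holds with $w_k=1/2$.
\item[(ii)] If $\Phi^{(k')}\ge\Phi^{(k)}/2$ whenever $k'\ge k$, then \eqref{eq:bound} holds with $w_k=1$, as printed in~\cite{fedspan}.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The last step in~\cite[Appendix~D]{fedspan} sums loss differences divided by $\Phi^{(k)}(1-\Lambda^{(k)})$. It replaces every denominator by a common lower bound and telescopes. The conclusion is justified when the denominators are equal, a case covered by (i). In general it is not, because a loss difference can be negative. No other argument can close this gap.

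\begin{proposition}[Necessity of the Weights]\label{prop:counter}
Let $\phi:(0,\infty)\to[0,\infty)$ satisfy $\phi(x)/x\to0$ as $x\to\infty$. There is a one-dimensional instance with static data, exact gradients, and quadratic losses that meets all hypotheses of~\cite[Theorem~1]{fedspan} and violates \eqref{eq:bound} with $w_k=\phi(\kappa_k)$. In particular, \eqref{eq:bound} with $w_k=1$ is false in general.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

\begin{remark}[Interpretation of Theorem~\ref{th:main}]
An error made with a large step persists for many rounds if the later steps are small, and $\kappa_k$ accounts for this. The proof uses little about the hierarchy. It applies when the $W_i$ in \eqref{eq:local} are any deterministic row-stochastic matrices that preserve $\sum_{n\in\Nc}p_nu_n$, which includes skipped or partial aggregations. It uses Assumption~\ref{as:diss} only through \eqref{eq:diss}, so an additive intra-VC dissimilarity constant can be added to $Z$.
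\end{remark}

\begin{corollary}[Convergence Rate]\label{cor:rate}
In Theorem~\ref{th:main}, let $\eta_k=\alpha/\sqrt K$, $H_c\le H_{\max}$, $v_n\le v_{\max}$, $\Omega^{(k)}\Delta^{(k)}\le\chi/K$, and $F^{(0)}(\w^{(0)})-F^{(K)^*}\le C$. If these constants and $\beta,Z,\Lambda_{\max}$ do not depend on $K$, then the left-hand side of \eqref{eq:bound} is $\mathcal O(1/\sqrt K)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\section{Conclusion and Future Work}
\noindent The convergence of Fed-Span follows from one linear inequality per VC, one descent step, and one potential. The argument improves the constants of the original bound and corrects it for decreasing step sizes. It shows that local aggregations do no harm, but it does not quantify their benefit as~\cite{hsgd} does under different assumptions. An equally short proof of that benefit, with unequal step counts and changing data, is a natural next goal.

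\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\noindent Fix a round $k$ and write $\w=\w^{(k)}$ and $F=F^{(k)}$. Split each mini-batch gradient as $g_{n,i}=h_{n,i}+\xi_{n,i}$, where $h_{n,i}=\nabla F_n(x_{n,i})$. The draws have finitely many outcomes, so all expectations are finite. The first lemma is the textbook variance calculation for sampling without replacement~\cite{lohr}.

\begin{lemma}[Mini-Batch Noise]\label{lem:noise}
The $\xi_{n,i}$ are orthogonal in $L^2$ to one another and to $\nabla F(\w)$. For $n\in\Nc$, we have $\sum_{i<H_c}\E\|\xi_{n,i}\|^2\le H_cv_n$.
\end{lemma}
\begin{proof}
Fix $(n,i)$. Condition on the earlier rounds and on all other draws of this round with step index at most $i$. This determines $\w$, $x_{n,i}$, and every other $\xi_{n',j}$ with $j\le i$, while $\xi_{n,i}$ has mean zero. Orthogonality follows.

If $D_n=1$ there is no noise. Otherwise, $\xi_{n,i}$ is the mean of $B=\varsigma_n^{(\ell)}D_n$ of the vectors $y_d=\nabla f(x_{n,i},d)-h_{n,i}$. These sum to zero over $\mathcal D_n$, so $\sum_{d\ne d'}\langle y_d,y_{d'}\rangle=-\sum_d\|y_d\|^2$. The conditional second moment of $\xi_{n,i}$ is therefore
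\[
\frac1{B^2}\left(\frac B{D_n}-\frac{B(B-1)}{D_n(D_n-1)}\right)\sum_d\|y_d\|^2
=\frac{1-\varsigma_n^{(\ell)}}{B}\cdot\frac{\sum_{d,d'}\|y_d-y_{d'}\|^2}{2D_n(D_n-1)}
\le\frac{1-\varsigma_n^{(\ell)}}{B}\,\Theta^2\sigma_n^2 ,
\]
by Definition~\ref{def:var} and $\sum_{d,d'}\|d-d'\|^2=2D_n(D_n-1)\sigma_n^2$. Sum over the $e_c$ steps of each of the $L$ local rounds.
\end{proof}

\subsection{One Inequality per VC}
Fix a VC $c$. For stacked random vectors, define an inner-product norm, and the one quantity we need to bound:
\[
\|u\|_c^2=\E\sum_{n\in\Nc}p_n\|u_n\|^2,\qquad M_c=\max_{0\le i<H_c}\|h_i-h_0\|_c .
\]
Each $W_i$ fixes $x_0$ and, by Jensen's inequality, does not increase $\|\cdot\|_c$. With $W_{ij}=W_{i-1}\cdots W_j$, the update \eqref{eq:local} gives, for $i<H_c$,
\[
x_i-x_0=-\eta\sum_{j<i}W_{ij}h_j-\eta\sum_{j<i}W_{ij}\xi_j .
\]
The first sum has at most $H_c-1$ terms, each of norm at most $\|h_0\|_c+M_c$. The $W_{ij}$ are deterministic, so the terms of the second sum are orthogonal by Lemma~\ref{lem:noise}. Its squared norm is thus at most $H_c\sum_{n\in\Nc}p_nv_n\le2S_c$ if $H_c\ge2$, and it is empty if $H_c=1$. Since $\|h_i-h_0\|_c\le\beta\|x_i-x_0\|_c$, the triangle inequality yields
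\begin{equation}\label{eq:key}
\boxed{\,M_c\le\eta\beta(H_c-1)\big(\|h_0\|_c+M_c\big)+\eta\beta\sqrt{2S_c}\,.}
\end{equation}

To express this in terms of $q$, put $e=e_{\max}$ and note that
\[
4\big(L(L-1)e^2+e(e-1)\big)-3Le(Le-1)=(L-2)^2e^2+(3L-4)e\ge0
\]
(for $L=1$ the right side is $e^2-e$). Hence $3\eta^2\beta^2(H_c-1)^2\le4q$. Squaring \eqref{eq:key} with $(x+y+z)^2\le3(x^2+y^2+z^2)$ gives $M_c^2\le4q\|h_0\|_c^2+4qM_c^2+6\eta^2\beta^2S_c$. By \eqref{eq:step} and $A\ge1>\Lambda$, we have $4q\le1/4$, so
\begin{equation}\label{eq:M}
M_c^2\le8q\|h_0\|_c^2+8\eta^2\beta^2S_c .
\end{equation}

\subsection{Main Convergence Analysis}
\emph{One round.} Write $\bar u=\sum_c\sum_{n\in\Nc}\sum_{i<H_c}(p_n/H_c)\,u_{n,i}$, an average with weights that sum to one. Each $W_i$ preserves $\sum_{n\in\Nc}p_nu_n$, so \eqref{eq:local} and \eqref{eq:global} give
\[
\w^{(k+1)}=\w-2\Phi(\bar h+\bar\xi).
\]
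Let $G=\nabla F(\w)=\sum_np_nh_{n,0}$. Jensen's inequality, \eqref{eq:M}, \eqref{eq:diss}, and $8qA\le\Lambda$ give
\begin{equation}\label{eq:bias}
\E\|\bar h-G\|^2\le\sum_cM_c^2\le\Lambda\,\E\|G\|^2+8qZ+8\eta^2\beta^2\sum_cS_c .
\end{equation}
Lemma~\ref{lem:noise} gives $\E\langle G,\bar\xi\rangle=0$ and $\E\|\bar\xi\|^2\le\sum_c\sum_{n\in\Nc}p_n^2v_n/H_c$. The smoothness inequality $F(\w+s)\le F(\w)+\langle G,s\rangle+\frac\beta2\|s\|^2$ now yields
\begin{align}
\E F(\w^{(k+1)})-\E F(\w)
&\le\Phi\,\E\big[-2\langle G,\bar h\rangle+4\beta\Phi\|\bar h\|^2+4\beta\Phi\|\bar\xi\|^2\big]\nonumber\\
&\le\Phi\,\E\big[-\|G\|^2+\|\bar h-G\|^2+4\beta\Phi\|\bar\xi\|^2\big]\nonumber\\
&\le-\Phi(1-\Lambda)\,\E\|G\|^2+\tfrac12\Phi R_k .\label{eq:round}
\end{align}
The first line uses $\|\bar h+\bar\xi\|^2\le2\|\bar h\|^2+2\|\bar\xi\|^2$, the second uses $4\beta\Phi\le1$, and the third uses \eqref{eq:bias} and \eqref{eq:R}.

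\emph{All rounds.} For $0\le k\le K$, let
\[
V_k=\E F^{(k)}(\w^{(k)})+\sum_{k'=k}^{K-1}\delta_{k'}-F^{(K)^*}.
\]
By \eqref{eq:drift}, $V_k\ge\E F^{(K)}(\w^{(k)})-F^{(K)^*}\ge0$, and $V_{k+1}-V_k$ is at most the left-hand side of \eqref{eq:round}. Divide \eqref{eq:round} by $m_k$. Since $m_k\le\Phi^{(k)}(1-\Lambda^{(k)})$ and $m_k\le m_{k+1}$ (set $m_K=m_{K-1}$), we get
\[
\E\big\|\nabla F^{(k)}(\w^{(k)})\big\|^2\le\frac{V_k}{m_k}-\frac{V_{k+1}}{m_{k+1}}+\frac{\kappa_kR_k}{2(1-\Lambda_{\max})}.
\]
Averaging over $k$, with $V_K\ge0$ and $m_0\ge\Phi_{\min}(1-\Lambda_{\max})$, proves \eqref{eq:bound} with $w_k=\kappa_k/2$. Finally, $\kappa_k\le1$ in case (i) and $\kappa_k\le2$ in case (ii). \hfill$\square$

\section{Proof of Corollary~\ref{cor:rate}}\label{app:rate}
\noindent Since $1\le\Xi\le H_{\max}$, we may take $\Phi_{\min}=\eta/2$ and $\Phi_{\max}=\eta H_{\max}/2$, and then $\kappa_k\le H_{\max}$. Also $q\le\eta^2\beta^2H_{\max}^2$, on taking $e_{\max}=\max_ce_c$. Theorem~\ref{th:main} bounds the left-hand side of \eqref{eq:bound} by
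\[
\frac1{1-\Lambda_{\max}}\left[\frac{2(C+\chi)}{K\eta}+2\eta\beta H_{\max}^2v_{\max}+8\eta^2\beta^2H_{\max}^2\big(H_{\max}Z+v_{\max}\big)\right],
\]
which is $\mathcal O(1/\sqrt K)$ for $\eta=\alpha/\sqrt K$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
\noindent\emph{The instance.} Let $f(\omega,d)=d_1\omega^2/2+d_2\omega$ for $\omega\in\mathbb R$. Take two VCs of two satellites each. Every satellite holds one fixed data point, $(3,-1)$ in the first VC and $(1,1)$ in the second. The VC gradients are $3\omega-1$ and $\omega+1$. Thus $F^{(k)}(\omega)=\omega^2$, $\beta=3$, $\zL=1$, $v_n=0$, and $\Delta^{(k)}=0$.

Any convex combination $u$ of the two gradients has $|u|\ge|\omega|-1$. Each gradient therefore has absolute value at most $3|\omega|+1\le3|u|+4\le5\sqrt{u^2+1}$. So $\zG_1=\zG_2=25$ are valid for all convex weights, as~\cite{fedspan} requires.

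For $K\ge2$, choose $L=1$, $e_c=e_{\max}=2$, $\Lambda^{(k)}=\Lambda_{\max}=1/2$, $\omega^{(0)}=0$, and
\[
\eta_0=\frac1{100},\qquad \eta_k=\frac1{100K}\quad(k\ge1).
\]
Then $q=18\eta_k^2$ and $\Phi^{(k)}=\eta_k$. Conditions \eqref{eq:step} read $3672\eta_k^2\le1/2$ and $12\eta_k\le1$, and both hold. Moreover $R_k=7200\eta_k^2$, $\kappa_0=K$, and $\kappa_k=1$ for $k\ge1$.

\emph{The left-hand side.} Two gradient steps followed by \eqref{eq:global} give
\[
\omega^{(k+1)}=(1-4\eta_k+5\eta_k^2)\,\omega^{(k)}-\eta_k^2 .
\]
Hence $\omega^{(1)}=-10^{-4}$, and inductively $\omega^{(k+1)}\le(1-4\eta_k)\omega^{(k)}<0$ for $k\ge1$. Bernoulli's inequality gives $|\omega^{(k)}|\ge0.96\cdot10^{-4}$ for $1\le k<K$. Since $\nabla F^{(k)}(\omega)=2\omega$, the left-hand side of \eqref{eq:bound} exceeds $10^{-8}$ for every $K\ge2$.

\emph{The right-hand side.} The initial gap, the drift, and the noise all vanish. Whatever $\Phi_{\min}$ and $\Phi_{\max}$ are, the right-hand side of \eqref{eq:bound} equals
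\[
\frac2K\sum_{k=0}^{K-1}\phi(\kappa_k)R_k=\frac{1.44}{K}\left(\phi(K)+\frac{K-1}{K^2}\,\phi(1)\right).
\]
This tends to zero, so \eqref{eq:bound} fails for large $K$. \hfill$\square$

\begin{remark}[Necessity of the Drift Conventions]
Let $f(\omega,d)=d$, and let all satellites hold the same single real data point. Take $K=1$, $L=2$, and one idle tick per local round. All gradients vanish, so the left-hand side of \eqref{eq:bound} is zero and we may take $R_0=0$. If the point could increase outside the idle windows while $\Delta^{(0)}=0$, the right-hand side would be negative. If instead it decreases by $1$ at each idle tick and $\Delta_n^{(0,\ell)}=-p_n$ were allowed, the initial gap would be $2$ and $\Omega^{(0)}\Delta^{(0)}=-4$. The right-hand side would again be negative.
\end{remark}

\end{document}
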